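\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A short proof of the sampling error bound for finite neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A theorem of Giryes states that a univariate network with bounded weights that fits samples of a band-limited function has squared error $O(\kappa^2/N^3)$, where $\kappa$ is the condition number of the sampling matrix with $N$ frequencies. We prove it without Fourier series. A function that vanishes at the samples can be large between them only if its slope changes, the weights limit the total change of slope, and one explicit polynomial shows that a wide gap between samples forces $\kappa$ to be large. The argument needs no periodic extension of the network and improves $\kappa^2$ to $(2+\ln\kappa)^3$. It also gives the sharp rates for independent samples and for multivariate grids.
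\end{abstract}}

\maketitle

\section{Introduction}

Neural networks are often trained until they fit their data exactly, so it is natural to ask how accurate they are between the data points. Giryes \cite{Giryes} studied this question for band-limited targets and networks with bounded weights. His main result \cite[Theorem 5]{Giryes} bounds the squared error of a univariate network by $O(\kappa^2/N^3)$. For $n$ equispaced samples this becomes $O(1/n^3)$ \cite[Theorem 4]{Giryes}.

The only proof we know is the original one, which works in the frequency domain. It bounds the Jacobian of the network, counts its jumps, extends the network periodically and derives a decay rate for its Fourier coefficients. It then cuts the spectrum into infinitely many blocks, passes each through a pseudo-inverse and estimates their pairwise interactions.

This note replaces that analysis by two inequalities,
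\[
\norm{f-\phi}^2\le 4h^3V(f-\phi)^2,\qquad h\le 25\sqrt{\kappa}/N .
\]
Here $f$ is the target, $\phi$ is the network, $h$ is the largest gap between samples, and $V$ measures the total change of slope. The first inequality does not involve the sampling matrix, and the second does not involve the network. Each is proved in a few lines with finite sums.

Our contribution has two parts. The first is the proof itself, which includes a bound on $V(\phi)$ by the weights (Corollary~\ref{cor:net}), ends with Theorem~\ref{thm:main}, and relies on no outside result. The second concerns the other two rates proposed in \cite{Giryes}. For independent uniform samples, the sharp worst-case rate is $(\ln n/n)^3$ rather than the conjectured $1/n^3$. On a $d$-dimensional grid it is $n^{-3/d}$, so the rate $n^{-(d+2)/d}$ of \cite[Theorem 8]{Giryes} is false for $d\ge2$.

\section{Related work}

The link between weight norms and the variation of the derivative was established for shallow ReLU networks in \cite{Savarese} and extended to several variables in \cite{Ongie}. The work in \cite{Nakhleh} treats deep univariate networks, with constants that are independent of the depth for the ReLU. That composition preserves functions whose derivative has bounded variation is also known \cite{Bourdaud}. We give a direct proof of the version we need. It combines variation of secant slopes, a notion due to de la Vall\'ee Poussin and F.~Riesz, with Banach's idea of computing a variation by counting level crossings.

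Bounding a function by the spacing of its zeros is a standard method in scattered data approximation \cite{NWW}, and Lemma~\ref{lem:zeros} is an elementary instance of it. The method was applied in \cite{Li} to shallow interpolating networks in weighted variation spaces.

Gaps in Fourier frames were bounded in terms of the frame constants in \cite{Iosevich}. Powers of the Fej\'er kernel were used in \cite{Moitra} to bound condition numbers from below, and our test polynomial borrows this idea. Elementary error bounds in terms of the condition number appear in \cite{Grochenig}. They pass through the uniform norm of the Fourier tail, which for coefficients of order $k^{-2}$ gives a squared error of order $N^{-2}$ only.

\section{Network and sampling preliminaries}

Throughout, $f$ is a real trigonometric polynomial on $\Omega=[-\pi,\pi]$, and the norm of a function is its $L^2$ norm.

{\bf Sampling.} Let $x_1\le\dots\le x_n$ be points of $\Omega$. A function $\phi$ \emph{fits the data} if $\phi(x_i)=f(x_i)$ for all $i$. The \emph{largest gap} $h$ is the maximum of the numbers $x_{i+1}-x_i$ and $x_1+2\pi-x_n$. The sampling matrix $D\in\mathbb C^{n\times N}$ has entries $e^{jkx_i}$, where $j=\sqrt{-1}$ and $k$ runs over $N$ consecutive integers ($N$ is denoted $\tilde N$ in \cite{Giryes}). When $D$ has full column rank, $\kappa=\lambda_{\max}/\lambda_{\min}\ge1$ is the ratio of its extreme singular values.

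{\bf Slope variation.} For a real sequence $s=(s_1,\dots,s_m)$, set $s_0=s_{m+1}=0$ and define the norm
\[
v(s)=\frac12\sum_{i=0}^m|s_{i+1}-s_i| .
\]
For a function $u$ on an interval, let $V(u)$ be the supremum of $v(s)$ over all sequences of secant slopes
\[
s_i=\frac{u(t_i)-u(t_{i-1})}{t_i-t_{i-1}},\qquad t_0<\dots<t_m .
\]
Then $V$ is a seminorm that equals $0$ on constants and $1$ on the identity. If $u$ is Lipschitz on $[a,b]$, then $s_i$ is the average of $u'(t_{i-1}+\theta(t_i-t_{i-1}))$ over $\theta\in[0,1]$. Hence
\begin{equation}\label{eq:TV}
2V(u)\le|u'(a)|+\TV(u')+|u'(b)|,
\end{equation}
where $\TV$ denotes total variation. In particular, $V(f)<\infty$.

{\bf Networks.} A network is a map $\phi(x)=z_L\in\mathbb R$, where
\[
z_0=x,\qquad z_i=\sigma_i(b_i+W_iz_{i-1}).
\]
It has \emph{bounded weights} if the product of the Frobenius norms, or of the spectral norms, of the $W_i$ is bounded. As in \cite{Giryes}, constants may depend on this bound and on the architecture.

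The activations $\sigma_i$ act coordinatewise, are non-expansive, and have derivatives of bounded variation. Thus $V(\sigma_i)<\infty$. By \eqref{eq:TV}, we even have $V(\sigma)\le1$ for the identity, ReLU, leaky ReLU, softplus, sigmoid and $\tanh$.

In \cite{Giryes}, bounded variation of $\phi'$ is inferred from $\sigma_i'$ having finitely many jumps. That condition alone is not enough for the theorem (Section~\ref{sec:assumptions}). We state our error bounds for any $\phi$ with $V(\phi)\le B$, so they apply whenever the inferred property does hold.

\section{The slope variation of bounded networks}

We first show that an activation multiplies the slope variation by at most its own.

\begin{prop}\label{prop:comp}
If $V(\sigma)$ and $V(u)$ are finite, then $V(\sigma\circ u)\le V(\sigma)V(u)$.
\end{prop}

\emph{Proof.}
Fix $t_0<\dots<t_m$ and let $s_i$ be the secant slopes of $u$. Those of $\sigma\circ u$ are $a_is_i$, where $a_i$ is the slope of $\sigma$ between $u(t_{i-1})$ and $u(t_i)$, or $0$ if these values coincide.

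For $y\ne0$, let $\mathcal J_y$ be the set of maximal blocks of consecutive indices on which $s_i/y>1$. Along such a block $J$ the values $u(t_i)$ are strictly monotone. So $(a_i)_{i\in J}$, possibly reversed, is a sequence of secant slopes of $\sigma$, and $v(a1_J)\le V(\sigma)$. Since $s=\int\sgn(y)\sum_{J\in\mathcal J_y}1_J\,dy$, the triangle inequality gives
\[
v(as)\le V(\sigma)\int\#\mathcal J_y\,dy=V(\sigma)\,v(s).
\]
The equality holds because $s_0,\dots,s_{m+1}$ crosses the level $y$ twice for each block, while the step from $s_i$ to $s_{i+1}$ crosses a set of levels of length $|s_{i+1}-s_i|$.
\hfill$\Box$

Only the restriction of $\sigma$ to the range of $u$ matters here. Applying the proposition layer by layer gives the following.

\begin{cor}\label{cor:net}
Every univariate network satisfies
\[
V(\phi)\le\prod_{i=1}^LV(\sigma_i)\norm{W_i}_F .
\]
\end{cor}

\emph{Proof.}
Let $\nu_i[k]=V(z_i[k])$. Proposition~\ref{prop:comp} gives $\nu_i[k]\le V(\sigma_i)\sum_l|W_i[k,l]|\,\nu_{i-1}[l]$. By Cauchy--Schwarz, $\norm{\nu_i}_2\le V(\sigma_i)\norm{W_i}_F\norm{\nu_{i-1}}_2$, and $\nu_0=1$.
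\hfill$\Box$

In a network of width $w$, the Frobenius norm of a layer is at most $\sqrt w$ times its spectral norm. Thus bounded weights, in either sense, imply $V(\phi)\le B$ for a constant $B$ that does not depend on the samples. In the Frobenius case, $B$ does not depend on the width either.

\section{Gap based error bounds}

\subsection{Functions that vanish at the samples}

The next lemma is the only place where the main proof uses the exact fit.

\begin{lem}\label{lem:zeros}
If a continuous function $g:\Omega\to\mathbb R$ vanishes at the samples, then $\norm g^2\le4h^3V(g)^2$.
\end{lem}

\emph{Proof.}
The samples cut $\Omega$ into intervals $I$ of length at most $h$. Let $\mu_I=\max_I|g|$, and pick a point of $I$ attaining it whenever $\mu_I>0$. Form the secant slopes of $g$ through these points and the samples.

At the point picked in $I$, the slope towards a neighboring sample has modulus at least $\mu_I/h$. The slope on the other side has the opposite sign or is one of the two padding zeros. So the slope changes there by at least $\mu_I/h$. Therefore $\sum_I\mu_I\le2hV(g)$, and
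\[
\norm g^2\le h\sum_I\mu_I^2\le h\Big(\sum_I\mu_I\Big)^2\le4h^3V(g)^2 .
\]
\hfill$\Box$

\subsection{Error with uniform univariate samples}

Taking $g=f-\phi$ and $h=2\pi/n$ already gives \cite[Theorem 4]{Giryes}.

\begin{thm}\label{thm:uniform}
If $V(\phi)\le B$ and $\phi$ fits $n$ equispaced samples of $f$, then
\[
\norm{f-\phi}^2\le32\pi^3\,(V(f)+B)^2/n^3 .
\]
\end{thm}

\subsection{Error with random univariate samples}

We now prove the main theorem. It holds for every realization of the samples for which $\kappa$ is defined.

\begin{thm}\label{thm:main}
If $V(\phi)\le B$, $\phi$ fits the data, and $D\in\mathbb C^{n\times N}$ has full column rank and condition number $\kappa$, then
\begin{equation}\label{eq:main}
\norm{f-\phi}^2\le4\cdot25^3\,(V(f)+B)^2\,\frac{\kappa^{3/2}}{N^3}.
\end{equation}
In particular, a finite width network with bounded weights that fits the data has squared error $O(\kappa^2/N^3)$.
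\end{thm}

\emph{Proof.}
By Lemma~\ref{lem:zeros} and Corollary~\ref{cor:net}, it suffices to show that $h\le25\sqrt\kappa/N$.

Let $x_*$ be the midpoint of the largest gap and put $\omega_i=e^{j(x_i-x_*)}$. Then $|1-\omega_i|\ge2\sin(h/4)\ge h/\pi$. Multiplying rows and columns by numbers of modulus one preserves singular values. We may thus assume that $D$ maps a polynomial of degree less than $N$, identified with its coefficient vector, to its values at the $\omega_i$.

Let $m=\lceil N/3\rceil$ and
\[
Q(\omega)=\frac{1+\omega+\dots+\omega^{m-1}}m=\frac{1-\omega^m}{m(1-\omega)} .
\]
Then $\norm Q_2=1/\sqrt m$ and $|Q(\omega_i)|\le\varepsilon:=6\pi/(Nh)$. The polynomial $Q^3$ has degree less than $N$ and its coefficients sum to $1$, so $\norm{Q^3}_2\ge1/\sqrt N\ge1/\sqrt{3m}$. Hence
\[
\frac{\lambda_{\min}}{\sqrt{3m}}\le\norm{D(Q^3)}_2\le\varepsilon^2\norm{DQ}_2\le\varepsilon^2\frac{\lambda_{\max}}{\sqrt m}.
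\]
This says that $1\le\sqrt3\,\kappa\varepsilon^2$, that is, $h\le6\pi\,3^{1/4}\sqrt\kappa/N$. Finally, $6\pi\,3^{1/4}<25$.
\hfill$\Box$

This completes the proof of \cite[Theorem 5]{Giryes}. The rest of the paper gives consequences and examples.

{\bf Dependence on $\kappa$.} Using $Q^r$ with $r\ge2$ and $m=\lceil N/r\rceil$, the same lines give $h\le(2\pi r/N)(\kappa\sqrt r)^{1/(r-1)}$. For $r=2+\lfloor\ln\kappa\rfloor$ the last factor is at most $e\sqrt2$, so $h\le25(2+\ln\kappa)/N$. Thus $\kappa^{3/2}$ in \eqref{eq:main} may be replaced by $(2+\ln\kappa)^3$.

{\bf Dependence on $f$.} Suppose that $f$ is fitted by networks $\phi_n$ with $V(\phi_n)\le B$, along sample sets with $\kappa^2/N^3\to0$. Then $h\to0$, so any points $t_0<\dots<t_m$ are limits of samples, at which $f$ and $\phi_n$ have the same secant slopes. Hence $V(f)\le B$, and the constant in \eqref{eq:main} depends on $B$ alone.

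For independent samples one can bypass $\kappa$ altogether.

\begin{cor}\label{cor:iid}
Let $n\ge2$ samples be independent and uniform on $\Omega$, and let $0<\eta<1$. With probability at least $1-\eta$, every $\phi$ with $V(\phi)\le B$ that fits the data satisfies
\[
\norm{f-\phi}^2\le32\pi^3(V(f)+B)^2\Big(\frac{\ln(n/\eta)}{n-1}\Big)^3 .
\]
\end{cor}

\emph{Proof.}
The gap following a given sample on the circle exceeds $t$ with probability at most $e^{-(n-1)t/2\pi}$. Take a union bound and apply Lemma~\ref{lem:zeros}.
\hfill$\Box$

The logarithm is necessary. Consider the tent
\begin{equation}\label{eq:tent}
\tau_{a,\ell}(x)=(x-a)_+-2(x-a-\tfrac\ell2)_++(x-a-\ell)_+ .
\end{equation}
It is a ReLU network of width three whose weight matrices do not depend on $a$ or $\ell$. It vanishes outside $(a,a+\ell)$, and $\int\tau_{a,\ell}^2=\ell^3/12$. Some open subinterval of $\Omega$ of length $\ell=h/2$ contains no sample. With the tent placed there, $1+\tau_{a,\ell}$ fits $f=1$ and has squared error $h^3/96$. By L\'evy's theorem on the largest spacing \cite{Levy}, $nh/(2\pi\ln n)\to1$ in probability. So the rate $O(1/n^3)$ of \cite[Conjecture 6]{Giryes} does not hold for all interpolating networks with bounded weights.

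\subsection{Error with uniform multivariate samples}

Let $\delta=2\pi/(2K+1)$ and $G=\{\delta i:|i|\le K\}$, and sample on the grid $G^d$, which has $n=(2K+1)^d$ points. For $K\ge1$, the two-layer network $1+\tau_{0,\delta}(x[1])$ fits $f=1$, and its squared error is
\[
(2\pi)^{d-1}\delta^3/12=(2\pi)^{d+2}n^{-3/d}/12 .
\]
For $d\ge2$ this contradicts \cite[Theorem 8]{Giryes}. The step that fails is \cite[Lemma 7]{Giryes}, as the Fourier coefficients of this network decay only quadratically along the first axis. The next theorem shows that the example has the worst possible order.

\begin{thm}\label{thm:multi}
Let $g=f-\phi$ be continuous on $\Omega^d$, vanish on $G^d$, and have slope variation at most $M$ on every axis-parallel segment. Then
\[
\norm g^2\le16d^2(2\pi)^{d+2}M^2n^{-3/d}.
\]
\end{thm}

\emph{Proof.}
For $u$ continuous on $\Omega$, let $Pu$ be its piecewise linear interpolant on $G$, continued as a constant beyond each extreme node. Convexity of the square gives $\norm{Pu}^2\le\delta\sum_{t\in G}u(t)^2$, and \eqref{eq:TV} gives $V(Pu)\le V(u)$. Applying Lemma~\ref{lem:zeros} to $u-Pu$, we get
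\[
\norm u\le\Big(\delta\sum_{t\in G}u(t)^2\Big)^{1/2}+4\delta^{3/2}V(u).
\]
Let $E_k$ be the $L^2$ norm of $g$ with Lebesgue measure in the first $k$ coordinates and $\delta$ times counting measure on $G$ in the others. Both measures have mass $2\pi$. The last display in coordinate $k$ and the triangle inequality give
\[
E_k\le E_{k-1}+4\delta^{3/2}M(2\pi)^{(d-1)/2}.
\]
Sum over $k$, using $E_0=0$ and $E_d=\norm g$.
\hfill$\Box$

A network restricted to a line is a univariate network, so Corollary~\ref{cor:net} supplies $M$ at any depth. For the infinite width two-layer networks of \cite[Theorem 8]{Giryes}, replace the sum over neurons in its proof by an integral.

\subsection{The role of the assumptions}\label{sec:assumptions}

Three examples show that broader readings of the main theorem are false. Each uses the samples $x_k=-\pi+(k-1)\delta$ with $\delta=2\pi/n$, for which $N=n$ gives $\kappa=1$.

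{\bf Counting the jumps of $\sigma'$ is not enough.} The sine is smooth and non-expansive. The network $1+n^{-1}\sin(nx)$ has weight product $1$ and fits $f=1$, yet its squared error is $\pi/n^2$.

{\bf The target cannot vary freely with $n$.} Let $\phi(x)=x$ and $n=2K+1$, and let $f$ be the trigonometric interpolant of $\phi$ of degree $K$. The Fourier coefficients of $\phi$ have modulus $1/|k|$ for $k\ne0$, so $\norm{f-\phi}^2\ge4\pi/(K+1)$. Thus $V(f)$ cannot be dropped from \eqref{eq:main} for a single sample set. It is absent from the computation in \cite{Giryes} because that computation takes $\phi(-\pi)=\phi(\pi)$.

{\bf With spectral norms, the width matters.} Let $n=2^p$ and take the first layer $n^{-1/2}(x-x_k)_+$, $k=1,\dots,n$. Pair it with each of the $n-1$ non-constant orthonormal Haar vectors. A Haar vector supported on $\ell$ indices yields a nondecreasing function, with slope $\frac12\sqrt{\ell/n}$ on the gap between the two halves of its support. These gaps are distinct, and the squares of these slopes sum to $p/4$.

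Composing with \eqref{eq:tent} turns each function into a tent on its own gap. The resulting vector $T(x)$ has at most one non-zero entry. So the sum of the tents is $n^{-1/2}\norm{HT(x)}_1$, where $H$ consists of $n-1$ columns of an orthogonal matrix with entries $\pm n^{-1/2}$. This is a four-layer ReLU network whose layers have spectral norms $1,\sqrt3,\sqrt{12},\sqrt2$. After adding $1$, it fits $f=1$ with squared error $p\delta^3/48$, which is not $O(1/n^3)$.

\section{Conclusion}

The error bound of \cite{Giryes} follows from separate estimates on the slope variation of the network and on the largest gap between samples. Band-limitedness is used only to ensure that $V(f)<\infty$, so the proof applies unchanged to every target with this property. Our lower bounds concern the worst interpolating network, and a particular training algorithm may select a better one.

\begin{thebibliography}{11}

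\bibitem{Giryes} R.~Giryes, ``A function space analysis of finite neural networks with insights from sampling theory,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2022, arXiv:2004.06989.

\bibitem{Savarese} P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro, ``How do infinite width bounded norm networks look in function space?'' in \emph{COLT}, 2019.

\bibitem{Ongie} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro, ``A function space view of bounded norm infinite width ReLU nets: The multivariate case,'' in \emph{ICLR}, 2020.

\bibitem{Nakhleh} J.~Nakhleh and R.~D.~Nowak, ``Deep neural variation spaces: A unifying perspective on depth and complexity,'' arXiv:2607.05546, 2026.

\bibitem{Bourdaud} G.~Bourdaud, M.~Lanza de Cristoforis, and W.~Sickel, ``Superposition operators and functions of bounded $p$-variation,'' \emph{Rev. Mat. Iberoam.}, vol.~22, pp.~455--487, 2006.

\bibitem{NWW} F.~J.~Narcowich, J.~D.~Ward, and H.~Wendland, ``Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting,'' \emph{Math. Comp.}, vol.~74, pp.~743--763, 2005.

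\bibitem{Li} W.~Li, L.~Shi, and H.~Zhou, ``Minimum-norm interpolation in weighted variation spaces: Direct and inverse problems,'' arXiv:2611.01105, 2026.

\bibitem{Iosevich} A.~Iosevich and S.~Pedersen, ``How large are the spectral gaps?'' arXiv:math/0104094.

\bibitem{Moitra} A.~Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{STOC}, 2015, arXiv:1408.1681.

\bibitem{Grochenig} K.~Gr\"ochenig, ``Sampling, Marcinkiewicz--Zygmund inequalities, approximation, and quadrature rules,'' arXiv:1909.07752, 2019.

\bibitem{Levy} P.~L\'evy, ``Sur la division d'un segment par des points choisis au hasard,'' \emph{C. R. Acad. Sci. Paris}, vol.~208, pp.~147--149, 1939.

\end{thebibliography}

\end{document}
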